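\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\arsinh}{arsinh}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Locating the root under CpG influence]{The sequence length needed to locate the root under CpG influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the stationary Jukes-Cantor model with CpG influence of intensity $r$ on a phylogenetic tree, and we determine how much information $N$ aligned sites carry about the position of the root. Let $s$ and $t$ be the distances from the root to the nearest leaf on each side. For bounded $r$, a fixed number of leaves and $s+t\ge1$, the Fisher information is, up to constant factors,
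\[
Nr^2\,\ee^{-8(s+t)-2\delta\min(s,t)},\qquad \delta=2+r-\sqrt{4+2r+r^2}.
\]
For two sequences we treat all times, and we give closed-form estimators of both branch lengths which attain the corresponding precision without knowledge of $r$. In particular, for fixed $r>0$ and $s=t$ large, order $\ee^{16t}$ sites suffice to estimate the total time, whereas order $\ee^{(16+2\delta)t}$ sites are necessary and sufficient to locate the ancestor. The information bounds extend to the Kimura model with CpG influence and a fixed ratio $\kappa>1$ of transition to transversion rates, with $\delta=2\kappa-2$.
\end{abstract}

\maketitle

\section*{Introduction}

Falconnet \cite{falc} constructs estimators of evolutionary times for the Jukes-Cantor model with CpG influence in two situations: one sequence is the ancestor of the other, or both are at the same time $t$ from a common ancestor. In either case the position of the ancestor is given. For a reversible model this position would be irrelevant, by the pulley principle of Felsenstein \cite{fels}. Here it matters. Falconnet shows that the frequency of shared adenines is not the same in the two situations, by exhibiting in the difference the exponentials $\ee^{-v_\pm t}$, where
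\[
v_\pm=10+r\pm\sqrt{4+2r+r^2}.
\]
He also observes on an example that this difference is very small.

It is natural to try to improve these results by estimating the two branch lengths separately. We show that this can be done, and that it requires exponentially longer sequences. For fixed $r>0$, order $\ee^{16t}$ sites suffice for the total time, as predicted in \cite{falc}. But an ancestor at time $t$ from both sequences cannot be located, by any method, with fewer than order $\ee^{2v_-t}$ sites, and this number is enough. Thus $v_->8$ is the exact exponent of the problem. Our bounds extend to trees with any fixed number of leaves, unless the root lies between two close leaves.

The use of irreversibility to find a root has a long history. Lunter and Hein \cite{lunter} applied it to a pair of sequences with a neighbour dependent model. For independent sites, the empirical studies \cite{huel,yap} found the signal of stationary irreversible models to be weak, and Kaehler \cite{kaeh} proved that the root is identifiable in some nonstationary models. Lower bounds on sequence length are known for other questions, such as resolving a deep divergence \cite{fisc}, and posterior bounds on a divergence time under site dependence are given in \cite{math}. We know of no earlier sequence length bound for the root in a neighbour dependent model.

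The main difficulty is that the lower bound concerns every statistic of an alignment whose columns are dependent. We rely on the codings of B\'erard, Gou\'er\'e and Piau \cite{bgp}, and on the idea of cutting an alignment between a purine and a pyrimidine, which comes from work on likelihood computations \cite{bg,huet}. We then prove that, on each piece, the likelihood is a combination of slowest modes up to a small error. These modes obey the pulley principle, so only the error term carries information about the root.

Section~\ref{sect:mode} presents the model. Section~\ref{sect:main} states the results and ends with a plan of the proofs. The Kimura model is treated in the appendix.

\section{Models with influence}\label{sect:mode}

\subsection{Jukes-Cantor model with CpG influence (JC+CpG)}

Sequences belong to $\{A,T,C,G\}^\Z$. The \emph{class} of a letter is $R$ for the purines $A,G$ and $Y$ for the pyrimidines $C,T$. A \emph{bond} is a pair of adjacent sites. The dynamics is driven by independent Poisson processes of marks.
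\begin{itemize}
\item Each site receives, for each of the four letters, \emph{letter marks} at rate $1$. Such a mark writes its letter at the site.
\item Each bond receives two kinds of \emph{CpG marks}, each at rate $r>0$. The first kind turns $CG$ into $TG$ and the second turns $CG$ into $CA$. They leave other dinucleotides unchanged.
\end{itemize}
This process is well defined and has a unique stationary distribution $\pi$, which is translation invariant \cite[theorem~A]{bgp}. We write $L$ for its generator and $P_t$ for its semigroup. The indicators that site $i$ carries a pyrimidine, a $C$ or a $G$ are denoted by $Y_i$, $C_i$ and $G_i$.

\subsection{Main properties}

The \emph{coded word} on an interval $J=\{a,\dots,b\}$ is the list of the values $Y_i$ for $a\le i\le b$, $C_i$ for $a\le i<b$, and $G_i$ for $a<i\le b$. In other words, the first site is read in $\{R,C,T\}$, the last one in $\{Y,G,A\}$, and the others in full. If $a=b$, only the class is read. The following properties go back to \cite{bgp}.

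\begin{itemize}
\item[(P1)] The coded word on $J$ is an irreducible Markov chain driven by the marks of the sites and bonds inside $J$. Indeed, a CpG mark on a bond leaving $J$ does not affect it, and the marks inside $J$ only use what it records. Hence, at stationarity, the coded words on disjoint intervals are independent processes.
\item[(P2)] If $|J|\ge2$, the coded word on $J$ is equivalent to the list of the coded words on its bonds, and each of these is autonomous. Hence the symbol at site $j$ only depends on the initial symbols and on the marks inside $\{j-1,j,j+1\}$.
\item[(P3)] The classes of the sites are independent reversible chains, which flip at rate $2$.
\end{itemize}

\subsection{Notations}

Consider a tree with $k\ge2$ leaves, positive edge lengths, and internal vertices of degree at least $3$. The root $o$ is a point of the tree. The sequence at $o$ has distribution $\pi$, and it evolves away from $o$, independently along distinct branches. We observe the sites $1,\dots,N$ at every leaf, with $N\ge2$, and $\Prob^N_o$ denotes the distribution of this alignment. It depends continuously on $o$.

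When $o$ is interior to an edge, it divides the tree into two sides. Let $s$ and $t$ be the distances from $o$ to the nearest leaf on the first and on the second side, and set
\[
\ell=s+t,\qquad m=s\wedge t.
\]
A dot denotes the derivative when $o$ moves along its edge, with $\dot s=1$ and $\dot t=-1$. The Fisher information about the root is
\[
I_N(o)=\sum_w \dot\Prob^N_o(w)^2/\Prob^N_o(w).
\]

Throughout, $0<r\le r_0$ for some fixed $r_0$. The positive constants $c$ and $K$ depend only on $r_0$ and $k$, and may change from line to line.

\section{Summary of main results}\label{sect:main}

Define
\[
\delta=2+r-\sqrt{4+2r+r^2},\qquad
\rho=\rho(o)=\frac{r\,\ee^{-4\ell-\delta m}}{\sqrt{\ell\wedge1}}.
\]
Then $v_-=8+\delta$, $\delta<1$, and $r/(2+r)\le\delta\le r/2$.

\begin{theo}\label{theo:main}
In the stationary JC+CpG model, let $o$ be interior to an edge, and assume that $k=2$ or $\ell\ge1$. Then, for every $N\ge2$,
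\[
cN\rho^2\le I_N(o)\le KN\rho^2 .
\]
\end{theo}

The constants do not depend on the edge lengths. So, up to a factor depending on $k$ and $r_0$, two well chosen leaves carry all the information about the root. We do not determine the best constants. The upper bound has the following consequences, valid even if $r$ and the unrooted tree are known.

\begin{coro}\label{coro:low}
Let $o$ be interior to an edge.
\begin{itemize}
\item[\rm(i)] Assume that $k=2$ or $\ell\ge1$, and let $o'$ lie on the same edge, at a distance $h\le\min\{1,c/(\sqrt N\rho(o))\}$ from $o$. Then, for at least one of the roots $o$ and $o'$, any given estimator of the root makes an error of at least $h/2$ with probability at least $1/4$.
\item[\rm(ii)] Let $o'$ be any point such that $\ell\ge\ell_0\ge1$ and $m\ge m_0$ along the path from $o$ to $o'$, vertices excepted. Then
\[
\|\Prob^N_o-\Prob^N_{o'}\|_{\mathrm{TV}}\le K\sqrt N\,\ee^{-4\ell_0-\delta m_0}.
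\]
\end{itemize}
\end{coro}

For example, fix $r$ and consider two sequences with total time $2t\to\infty$. Assume that
\[
\ee^{16t}\ll N\ll\ee^{(16+\delta)t}.
\]
The total time is then estimated with a vanishing error, by the estimator $\hat\ell$ below. Yet, by (ii), no test distinguishes the branch lengths $(t,t)$ from $(t/2,3t/2)$, or from any pair in between. In this range, the hypothesis of equal branches in \cite{falc} can be neither dispensed with nor tested against these alternatives.

We now give estimators which match (i). Let $X^1$ and $X^2$ be at times $s$ and $t$ from their ancestor. Introduce
\[
\sigma_i=2Y_i-1,\qquad
\psi_i=C_i+G_{i+1}-\delta\,C_iG_{i+1}-\frac2{4+\delta},\qquad
\gamma=\frac{4+7r/8-\delta}{16+5r}.
\]

\begin{defi}\label{defi:est}
Let
\begin{align*}
U_\obs&=\frac1{N-1}\sum_{i=1}^{N-1}\sigma_i(X^1)\sigma_i(X^2),\\
D_\obs&=\frac1{N-1}\sum_{i=1}^{N-1}\big(\psi_i(X^1)\sigma_i(X^2)-\sigma_i(X^1)\psi_i(X^2)\big).
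\end{align*}
The estimators of $s$ and $t$ are $\hat s=(\hat\ell-\hat d)/2$ and $\hat t=(\hat\ell+\hat d)/2$, where
\[
\hat\ell=-\frac14\log U_\obs,\qquad
\hat d=\frac2\delta\arsinh\frac{D_\obs}{2\gamma\,U_\obs^{1+\delta/8}}.
\]
The estimator of $r$ is $\hat r=(1/(CG)_\obs-16)/5$, where $(CG)_\obs$ is the frequency of $CG$ among the $N-1$ observed bonds of $X^1$. Estimators take arbitrary values when these formulas are undefined.
\end{defi}

\begin{theo}\label{theo:est}
In the stationary JC+CpG model, let $s,t\ge0$ with $\ell>0$, and let $z\ge1$ satisfy $z/(\sqrt N\rho)\le c\,(\ell\wedge1)$. Then
\[
\Prob\Big(|\hat s-s|+|\hat t-t|>\frac{Kz}{\sqrt N\rho}\Big)\le\frac K{z^2}.
\]
The same bound holds when $\hat s$ and $\hat t$ are computed with $\hat r$ in place of $r$.
\end{theo}

Section~\ref{sect:est} proves theorem~\ref{theo:est} and the lower bound on $I_N$. Section~\ref{sect:evol} studies the evolution of a coded word of length $n$, with constants polynomial in $n$. Section~\ref{sect:score} deduces a bound on the score of such words on a tree. Section~\ref{sect:proof} cuts the alignment into short pieces and completes the proofs of theorem~\ref{theo:main} and corollary~\ref{coro:low}.

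\section{Estimators of the two branch lengths}\label{sect:est}

\subsection{Eigenfunctions}

The definition of the model gives $L\sigma_i=-4\sigma_i$ and
\begin{align*}
LC_i&=1-4C_i-rC_iG_{i+1},\\
LG_{i+1}&=1-4G_{i+1}-rC_iG_{i+1},\\
L(C_iG_{i+1})&=C_i+G_{i+1}-(8+2r)C_iG_{i+1},\\
L(\sigma_iG_{i+1})&=\sigma_i-8\sigma_iG_{i+1}-rC_iG_{i+1}.
\end{align*}
Thus $C_i-G_{i+1}$ is an eigenfunction with eigenvalue $-4$. Moreover, if $\theta^2-(4+2r)\theta+2r=0$, then
\begin{equation}\label{eq:eig}
C_i+G_{i+1}-\theta\,C_iG_{i+1}-2/(4+\theta)
\end{equation}
is an eigenfunction with eigenvalue $-(4+\theta)$. The two roots are $\delta$, which gives $\psi_i$, and $\delta_+=2+r+\sqrt{4+2r+r^2}\ge\delta+4$. These eigenvalues already appear in \cite{falc}.

Integrating the four identities against $\pi$ yields
\[
\pi(C_i)=\frac{4+r}{16+5r},\quad \pi(C_iG_{i+1})=\frac1{16+5r},\quad
\pi(\sigma_iG_{i+1})=\frac{-r}{8(16+5r)}.
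\]
Since $\sigma_iC_i=C_i$ and $\pi(\sigma_i)=0$, we get $\pi(\sigma_i\psi_i)=\gamma$. Note that $1/6\le\gamma\le1/4$, so that
\begin{equation}\label{eq:gd}
cr\le|\gamma|\delta\le Kr.
\end{equation}

\subsection{Variance computations}

\begin{lemm}\label{lemm:mom}
The variances of $U_\obs$ and $D_\obs$ are at most $K(\ell\wedge1)/N$, and
\[
\E U_\obs=\ee^{-4\ell},\qquad \E D_\obs=\gamma\,\ee^{-4\ell}(\ee^{-\delta s}-\ee^{-\delta t}).
\]
\end{lemm}

\begin{proof}
The means follow from $\E f(X^1)g(X^2)=\pi(P_sf\cdot P_tg)$. The summands of index $i$ are bounded functions of the two coded words on $\{i,i+1\}$. By (P1), summands whose indices differ by at least $2$ are independent. The summands of $1-U_\obs$ and of $D_\obs$ vanish when the two coded words agree. They can only disagree if a mark falls inside $\{i,i+1\}$, which has probability at most $K(\ell\wedge1)$.
\end{proof}

Apply the lemma to the nearest leaf on each side of the root. The derivative of $\E D_\obs$ is $-\gamma\delta\,\ee^{-4\ell}(\ee^{-\delta s}+\ee^{-\delta t})$. The Cram\'er-Rao inequality and \eqref{eq:gd} give
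\begin{equation}\label{eq:CR}
I_N(o)\ge\frac{\gamma^2\delta^2\,\ee^{-8\ell-2\delta m}}{\var(D_\obs)}\ge cN\rho^2,
\end{equation}
which is the lower bound in theorem~\ref{theo:main}.

\subsection{Proof of theorem~\ref{theo:est}}

Set
\[
\eta=z\sqrt{(\ell\wedge1)/N},\qquad \varepsilon=\eta\,\ee^{4\ell+\delta m}=rz/(\sqrt N\rho).
\]
By assumption $\varepsilon\le cr(\ell\wedge1)$, where we may take $c$ small. Outside an event of probability $K/z^2$, both $U_\obs$ and $D_\obs$ are within $\eta$ of their means. Then $|U_\obs\ee^{4\ell}-1|\le\eta\,\ee^{4\ell}\le\varepsilon$, hence $|\hat\ell-\ell|\le\eta\,\ee^{4\ell}\le\varepsilon$.

Let $d=t-s$, $\xi=\sinh(\delta d/2)$ and $\varphi=\cosh(\delta d/2)$. Let $\hat\xi$ be the argument of $\arsinh$ in definition~\ref{defi:est}. By lemma~\ref{lemm:mom},
\[
\hat\xi=\Big(\xi+\frac{D_\obs-\E D_\obs}{2\gamma}\,\ee^{(4+\delta/2)\ell}\Big)\big(U_\obs\ee^{4\ell}\big)^{-1-\delta/8}.
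\]
Since $\eta\,\ee^{(4+\delta/2)\ell}=\varepsilon\,\ee^{\delta|d|/2}\le2\varepsilon\varphi$, we obtain
\begin{equation}\label{eq:xi}
|\hat\xi-\xi|\le K\varepsilon\varphi/|\gamma|\le\varphi/2.
\end{equation}
Between $\xi$ and $\hat\xi$ one has $\sqrt{1+x^2}\ge\varphi/2$, so the derivative of $\arsinh$ is at most $2/\varphi$. Therefore $|\hat d-d|\le K\varepsilon/(|\gamma|\delta)\le K\varepsilon/r$. This proves the first assertion.

For the second one, let $\zeta=z/\sqrt N$. Then $\zeta\le cr$, $\zeta(\ell\wedge1)\le\eta$ and $\zeta\ell\le\varepsilon$. We use Chebyshev's inequality twice more, with the variance argument of lemma~\ref{lemm:mom}. Outside a further event of probability $K/z^2$, we have $|\hat r-r|\le K\zeta\le r/2$, and the two coded words differ on a fraction at most $K(\ell\wedge1)+\eta\le K(\ell\wedge1)$ of the bonds. Since $\delta$ and $\gamma$ are Lipschitz functions of $r$, replacing $r$ by $\hat r$ has three effects.
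\begin{itemize}
\item It changes $D_\obs$ by at most $K\zeta(\ell\wedge1)\le K\eta$. This preserves \eqref{eq:xi}.
\item It multiplies the denominator of $\hat\xi$ by $1+O(\zeta(1+\ell))$. As $|\xi|\le(\ell\wedge1)\varphi$, we have $|\hat\xi|\le K(\ell\wedge1)\varphi$. So $\hat\xi$ changes by at most $K\zeta\ell\varphi\le K\varepsilon\varphi$, which also preserves \eqref{eq:xi}.
\item It multiplies the factor $2/\delta$ by $1+O(\zeta/r)$. As $|\hat d|\le K\ell$, this changes $\hat d$ by at most $K\zeta\ell/r\le K\varepsilon/r$.
\end{itemize}
The bound on $|\hat d-d|$ therefore persists. \qed

\section{Evolution of a coded word}\label{sect:evol}

In this section and the next, $L$, $P_t$ and $\pi$ refer to the coded word on $\{1,\dots,n\}$. The scalar product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_1$ are relative to $\pi$. We write
\[
a\lesssim b\quad\text{when}\quad a\le Kn^Kb .
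\]
We write $x\sim x'$ when two words differ at exactly one site. The jump rate $q(x,x')$ lies in $[1,K]$ if $x\sim x'$, and it vanishes for other pairs of distinct words.

\subsection{Changing one site}

Let $j(x,x')=\pi(x)q(x,x')-\pi(x')q(x',x)$. Irreversibility is measured by the bilinear form
\begin{equation}\label{eq:J}
\JJ(f,g)=\langle Lf,g\rangle-\langle f,Lg\rangle=\sum_{x'}\sum_{x\sim x'}j(x,x')f(x')g(x).
\end{equation}

Let $\nu\le Kn$ be the total rate of the marks, and $\Pi$ the transition matrix of one random mark. Then $L=\nu(\Pi-I)$. If $M$ is the number of marks before time $a>0$, the Poisson expansion of $P_a$ gives
\begin{equation}\label{eq:pois}
\sum_{x\sim x'}P_a(x,y)\le\nu(\Pi P_a)(x',y)=a^{-1}\,\E_{x'}\big(M\,\1\{X(a)=y\}\big).
\end{equation}

\begin{lemm}\label{lemm:one}
Let $x\sim x'$ and $\Delta=1/(2k)$. Then, for every word $y$,
\[
\pi(x)\le Kn\,\pi(x'),\qquad |j(x,x')|\lesssim r\pi(x'),\qquad P_\Delta(x,y)\lesssim P_\Delta(x',y).
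\]
In particular, $|\JJ(f,g)|\lesssim r\|f\|_1\|g\|_\infty$.
\end{lemm}

\begin{proof}
By stationarity, $\pi(x)q(x,x')$ is at most the total flow $\pi(x')\sum_{x''}q(x',x'')$ out of $x'$. This is the first bound.

Write $L=L^0+rV$, where $L^0$ is the generator for $r=0$. It is reversible for a product measure $\pi^0$. Let $p=\pi/\pi^0$, and let $V^*$ be the adjoint of $V$ in $L^2(\pi^0)$. Stationarity reads $L^0p=-rV^*p$, and $\|V^*p\|_\infty\le Kn\|p\|_\infty$. When $r=0$, the initial word is forgotten once every site has received a letter mark. Hence $\|\ee^{aL^0}g\|_\infty\le2n\,\ee^{-4a}\|g\|_\infty$ if $\pi^0(g)=0$. Therefore
\[
\|p-1\|_\infty=r\Big\|\int_0^\infty\ee^{aL^0}V^*p\,da\Big\|_\infty\le K_1rn^2\|p\|_\infty
\]
for some constant $K_1$. If $K_1rn^2\le1/3$, then $\|p-1\|_\infty\le\frac32K_1rn^2\le\frac12$, and detailed balance for $\pi^0$ gives $|j(x,x')|\le Krn^2\pi(x')$. Otherwise the first bound gives $|j(x,x')|\le Kn\,\pi(x')\le Krn^3\pi(x')$.

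Finally, $P_\Delta(x',y)\ge\ee^{-Kn}$, since it is enough that each site receives one suitable letter mark and that no other mark occurs. By Jensen's inequality,
\[
\E_{x'}(M\mid X(\Delta)=y)\le\log\big(\E\,\ee^M/P_\Delta(x',y)\big)\le Kn.
\]
The third bound now follows from \eqref{eq:pois}.
\end{proof}

\subsection{The slowest modes}

Let $H=\ker(L+4)$. Every element of $H$ has mean zero, and
\begin{equation}\label{eq:null}
\JJ(1,\cdot)=\JJ(\cdot,1)=0,\qquad \JJ(h,h')=0\quad\text{for }h,h'\in H .
\end{equation}
We show that, modulo constants and $H$, every function decays at rate $4+\delta$. We first do so in a weighted norm on monomials, a classical device for particle systems, see \cite{holl}.

A \emph{monomial} is a product over the sites $i$ of one factor among $1,Y_i,C_i,G_i$, where $G_1$ and $C_n$ are not allowed. Monomials form a basis of the functions of the coded word. In a monomial $\omega$, each pair $C_iG_{i+1}$ is called a \emph{double piece}, and every other nonconstant factor a \emph{single piece}. With $\beta=8+r_0$, give weight $\beta$ to single pieces and weight $\beta/(2+r)$ to double pieces. Let $W(\omega)\ge1$ be the product of the weights of the pieces of $\omega$, and set
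\[
\Big\|\sum_\omega a_\omega\,\omega\Big\|_*=\sum_\omega|a_\omega|W(\omega).
\]
Then $\|f\|_\infty\le\|f\|_*$. The indicator of a symbol is a signed sum of at most three factors. Hence, if $f$ only depends on the sites of a set $S$,
\begin{equation}\label{eq:loc}
\|f\|_*\le(12\beta)^{|S|}\|f\|_\infty .
\end{equation}

\begin{lemm}\label{lemm:spec}
For every $f$ and every $a\ge0$, one can write $P_af=\pi(f)+h+e$, with $h\in H$ and
\[
\|h\|_\infty\le K\ee^{-4a}\|f\|_*,\qquad \|e\|_\infty\le K\ee^{-(4+\delta)a}\|f\|_* .
\]
\end{lemm}

\begin{proof}
The function $L\omega$ is the sum of the following contributions of the pieces of $\omega$, where $\omega/\chi$ denotes $\omega$ with the factor $\chi$ removed:
\[
\begin{array}{ll}
Y_i:&-4\omega+2\,\omega/Y_i,\\
\text{single }C_i:&-4\omega+\omega/C_i-r\,\omega G_{i+1},\\
\text{single }G_i:&-4\omega+\omega/G_i-r\,\omega C_{i-1},\\
C_iG_{i+1}:&-(8+2r)\omega+\omega/C_i+\omega/G_{i+1}.
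\end{array}
\]
The product $\omega G_{i+1}$ in the second line either vanishes, or is obtained by making the piece double. The same holds for $\omega C_{i-1}$ in the third line, except that the new double piece may also absorb a piece $Y_{i-1}$. In all cases the weight is at most $W(\omega)/(2+r)$. The number of pieces never increases.

In each line, add to the coefficient of $\omega$ the norms of the other terms divided by $W(\omega)$. For a single piece the result is at most $-4+2/\beta+r/(2+r)\le-11/4$. For a double piece it is $-(8+2r)+2(2+r)=-4$.

Let $E'$ be spanned by the monomials with at most one piece, and $E''$ by the others. Then $E'$ is invariant. For $g\in E''$, write $Lg=Bg+L''g$ with $Bg\in E'$ and $L''g\in E''$. Only monomials with two pieces contribute to $B$, so $\|Bg\|_*\le K\|g\|_*$. Every monomial of $E''$ has at least two pieces. The computation above thus gives $\|(I+bL'')g\|_*\le(1-11b/2)\|g\|_*$ for small $b>0$, whence
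\[
\|\ee^{aL''}g\|_*\le\ee^{-11a/2}\|g\|_* .
\]

The space $E'$ has a basis made of $1$, the $\sigma_i$, the $C_i-G_{i+1}$, and the two functions \eqref{eq:eig} for each bond. The change of basis involves one site or one bond at a time, and its coefficients are bounded because $\delta_+-\delta\ge4$. So the lemma holds for $f\in E'$, with $h$ given by the projection on the eigenvalue $-4$.

In general, write $f=f'+f''$ with $f'\in E'$ and $f''\in E''$. Then
\[
P_af=P_af'+\ee^{aL''}f''+\int_0^aP_{a-b}B\,\ee^{bL''}f''\,db .
\]
Apply the case of $E'$ to $f'$ and to $B\ee^{bL''}f''$. Since $4+\delta<5<11/2$, integration gives the required decomposition, with some constant in place of $\pi(f)$. Taking means shows that this constant is within $K\ee^{-(4+\delta)a}\|f\|_*$ of $\pi(f)$.
\end{proof}

\subsection{Transition densities after a logarithmic time}

The norm $\|\cdot\|_*$ of a transition density may be exponential in $n$ at time $0$. We show that it becomes bounded after a time of order $\log n$. Set $f_a^y(x)=P_a(x,y)/\pi(y)$.

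\begin{lemm}\label{lemm:smooth}
There exists a constant $K_2$ such that, with $\tau=K_2\log(2n)$, one has $\|f^y_\tau-1\|_*\le1/2$ for every word $y$.
\end{lemm}

\begin{proof}
Let $\Phi$ be the random map on words defined by the marks in $[0,\tau]$. Let $x^\circ$ be an independent word with distribution $\pi$. For a set of sites $S'$, let $x^{S'}$ be equal to $x$ on $S'$ and to $x^\circ$ elsewhere. Define
\[
g_S(x)=\frac1{\pi(y)}\,\E\sum_{S'\subset S}(-1)^{|S\setminus S'|}\,\1\{\Phi(x^{S'})=y\}.
\]
Then $g_\emptyset=1$, the function $g_S$ only depends on the sites of $S$, and $f_\tau^y=\sum_Sg_S$ by inclusion-exclusion.

Say that site $i$ is \emph{erased} if the following happens during one of the intervals $[b,b+1]\subset[0,\tau]$, with $b$ an integer: each site at distance at most $1$ from $i$ receives a letter mark, and all the letter marks at these sites write $T$. At the end of this interval, the coded words on the bonds containing $i$ do not depend on the initial word. By (P2), $\Phi$ then does not depend on the initial symbol at $i$. So the alternating sum vanishes as soon as a site of $S$ is erased.

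Let $\Omega_1$ be the event that no site of $S$ is erased. The set $S$ contains at least $|S|/3$ sites at mutual distances at least $3$, and these are erased independently. Hence $\Prob(\Omega_1)\le(K\ee^{-c\tau})^{|S|}$.

Let $\Omega_2$ be the event that $\Phi(x^\circ)$ agrees with $y$ at all sites at distance at least $3$ from $S$. By (P2), the alternating sum also vanishes outside $\Omega_2$. Again by (P2), $\Omega_2$ only depends on $x^\circ$ and on marks at distance at least $2$ from $S$. It is therefore independent of $\Omega_1$. The word $\Phi(x^\circ)$ has distribution $\pi$, and $\Omega_2$ leaves at most $5|S|$ sites free. Lemma~\ref{lemm:one} gives $\Prob(\Omega_2)\le(Kn)^{5|S|}\pi(y)$.

Thus $\|g_S\|_\infty\le2^{|S|}\Prob(\Omega_1)\Prob(\Omega_2)/\pi(y)$, and \eqref{eq:loc} yields $\|g_S\|_*\le(Kn^5\ee^{-c\tau})^{|S|}$. For $K_2$ large this is at most $(3n)^{-|S|}$. Summing over nonempty $S$, we get $\|f^y_\tau-1\|_*\le\ee^{1/3}-1\le1/2$.
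\end{proof}

From now on $\tau$ has this value, so that $\ee^{K\tau}\lesssim1$ for every constant $K$.

\begin{prop}\label{prop:dec}
For every $f$ and every $a\ge0$, one can write $P_af=\pi(f)+h+e$, with $h\in H$ and
\[
\|h\|_\infty\lesssim\ee^{-4a}\|f\|_\infty,\qquad \|e\|_\infty\lesssim\ee^{-(4+\delta)a}\|f\|_\infty .
\]
\end{prop}

\begin{proof}
If $a\le\tau$, take $h=0$. Otherwise, $P_\tau f=\sum_y\pi(y)f(y)f^y_\tau$ satisfies $\|P_\tau f\|_*\le2\|f\|_\infty$. Apply lemma~\ref{lemm:spec} to this function at time $a-\tau$.
\end{proof}

\section{Score of coded words on a tree}\label{sect:score}

Suppose that the coded words on $\{1,\dots,n\}$ are observed at the leaves. Fix an outcome. For $i=1,2$, let $F_i(x)$ be the conditional probability of its part on side $i$, given the word $x$ at the root. The probability of the outcome is $\langle F_1,F_2\rangle>0$. Since $\dot F_1=LF_1$ and $\dot F_2=-LF_2$, its score is
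\begin{equation}\label{eq:score}
\Lambda=\frac{\JJ(F_1,F_2)}{\langle F_1,F_2\rangle}.
\end{equation}
We may rescale $F_1$ and $F_2$ so that they have mean $1$.

Call \emph{depth} the distance from the root. Consider one side, with likelihood $F$, and an interval of depths $[a,a+b]$ which ends no deeper than the nearest leaf on this side. We call it a \emph{gap} if no vertex of this side has its depth in $(a,a+b)$. At most $k$ lineages cross a gap. Conditioning on their words $w_j$ at depth $a+b$, we see that $F$ is a nonnegative linear combination of the functions
\begin{equation}\label{eq:gap}
x\mapsto\E_x\prod_jf_b^{w_j}(X^j),
\end{equation}
where $X^j$ is the word at depth $a$ on lineage $j$. There are fewer than $k$ internal vertices. Hence every interval of depths of length $kb$ which ends no deeper than the nearest leaf contains a gap of length $b$.

\begin{lemm}\label{lemm:side}
Let $F$ be the likelihood of a side whose nearest leaf has depth $t$, normalized by $\pi(F)=1$. Then $F=\alpha+h+e$, where $\alpha$ is a constant, $h\in H$, and
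\[
\|h\|_1\lesssim\ee^{-4t},\qquad\|e\|_1\lesssim\ee^{-(4+\delta)t}.
\]
If $t\ge k\tau$, these bounds hold for the norm $\|\cdot\|_\infty$, and $F\ge3^{-k}$.
\end{lemm}

\begin{proof}
If $t<k\tau$, take $e=F$. Assume that $t\ge k\tau$. Say that a function has \emph{order} $a$ if it can be written $\alpha+h+e$, with $h\in H$ and
\[
|\alpha|\lesssim1,\qquad\|h\|_\infty\lesssim\ee^{-4a},\qquad\|e\|_\infty\lesssim\ee^{-(4+\delta)a}.
\]
This notion is stable under two operations.
\begin{itemize}
\item If $f$ has order $a$, then $P_bf$ has order $a+b$. Indeed $P_bh=\ee^{-4b}h$, and proposition~\ref{prop:dec} applies to $e$.
\item The product of two functions of order $a$ has order $a$. Indeed, the product of their two components in $H$ is $\lesssim\ee^{-8a}$, and it can be included in $e$.
\end{itemize}

Choose a gap $[a,a+\tau]\subset[t-k\tau,t]$. By lemma~\ref{lemm:smooth}, the functions $f_\tau^{w_j}$ take values in $[1/2,3/2]$, so they have order $0$. The function \eqref{eq:gap} is computed from them by moving up to the root, applying the semigroup along edges and multiplying at vertices. This takes at most $3k$ operations. So \eqref{eq:gap} has order $a$, hence order $t$ because $t-a\le k\tau$. Its values lie in $[2^{-k},(3/2)^k]$. After division by its mean, it still has order $t$, and it is at least $3^{-k}$. Finally, $F$ is a convex combination of these normalized functions.
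\end{proof}

\begin{prop}\label{prop:score}
If $\ell\ge1$, then $|\Lambda|\lesssim\rho$ for every outcome.
\end{prop}

\begin{proof}
By symmetry we assume that $s\le t$, so $t\ge1/2$ and $\rho=r\,\ee^{-4\ell-\delta s}$.

Suppose first that $t\ge k\tau$. Decompose $F_i=\alpha_i+h_i+e_i$ by lemma~\ref{lemm:side}. By \eqref{eq:null},
\[
\JJ(F_1,F_2)=\JJ(h_1,e_2)+\JJ(e_1,h_2)+\JJ(e_1,e_2).
\]
We apply lemma~\ref{lemm:one}, with the norm $\|\cdot\|_1$ on side $1$ and the norm $\|\cdot\|_\infty$ on side $2$. This gives
\[
|\JJ(F_1,F_2)|\lesssim r\big(\ee^{-4s-(4+\delta)t}+\ee^{-(4+\delta)s-4t}\big)\le2\rho .
\]
Since $\langle F_1,F_2\rangle\ge3^{-k}$, the result follows.

Suppose now that $t<k\tau$. Then $r\lesssim\rho$, so it is enough to prove that $|\Lambda|\lesssim r$. On side $2$, choose a gap $[a,a+\Delta]\subset[0,1/2]$, where $\Delta=1/(2k)$. Start from two words $x\sim x'$ at the root and use the same marks. By (P2), the two resulting words at depth $a$ on any lineage differ at no more than three sites. The third bound of lemma~\ref{lemm:one}, used at most $3k$ times in \eqref{eq:gap}, gives $F_2(x)\lesssim F_2(x')$. By \eqref{eq:J} and the second bound of the same lemma,
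\[
|\JJ(F_1,F_2)|\lesssim r\sum_{x'}\pi(x')F_1(x')\sum_{x\sim x'}F_2(x)\lesssim r\langle F_1,F_2\rangle.\qedhere
\]
\end{proof}

\section{Proofs of theorem~\ref{theo:main} and corollary~\ref{coro:low}}\label{sect:proof}

A bond $\{i,i+1\}$ is a \emph{cut} if every leaf has a purine at site $i$ and a pyrimidine at site $i+1$. For an interval $J$, let $\Omega_J$ be the event that no bond inside $J$ is a cut. Let $\Lambda_J$ be the score of the coded words on $J$ at the leaves.

\begin{lemm}\label{lemm:block}
If $k=2$ or $\ell\ge1$, and $|J|=n$, then
\[
\E(\Lambda_J^2\,\1_{\Omega_J})\le Kn^K(1-4^{-k})^{\lfloor n/2\rfloor}\rho^2 .
\]
\end{lemm}

\begin{proof}
Condition on the times and positions of all the marks in the tree, but not on the letters that they write. The class of a site at a leaf is that of the last letter mark on the path from the root, or that of the ancestral letter if there is no such mark. The classes of these marks and ancestral letters are independent fair bits. Hence $\lfloor n/2\rfloor$ disjoint bonds of $J$ are cuts independently, each with probability at least $4^{-k}$. So $\Omega_J$ has conditional probability at most $(1-4^{-k})^{\lfloor n/2\rfloor}$. For $\ell\ge1$, proposition~\ref{prop:score} concludes.

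Let $k=2$, $\ell<1$ and $s\le t$, and let $M$ be the number of marks inside $J$ on the branch of length $t$. For an outcome $(y_1,y_2)$, use $F_1=P_s(\cdot,y_1)$ and $F_2=P_t(\cdot,y_2)$ in \eqref{eq:score}. By \eqref{eq:J}, lemma~\ref{lemm:one} and \eqref{eq:pois},
\[
|\Lambda_J|\lesssim(r/t)\,\E(M\mid y_1,y_2).
\]
The event $\Omega_J$ is determined by the outcome, and $M$ is determined by the conditioning of the first paragraph. Therefore
\[
\E(\Lambda_J^2\,\1_{\Omega_J})\lesssim\frac{r^2}{t^2}\,\E(M^2\,\1_{\Omega_J})\le\frac{r^2}{t^2}\,(\nu t+\nu^2t^2)\,(1-4^{-k})^{\lfloor n/2\rfloor}.
\]
Since $\ell/2\le t<1$, the factor before the power is $\lesssim r^2/\ell\le K\rho^2$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{theo:main}]
The lower bound is \eqref{eq:CR}. For the upper bound, let $J_0=\{0,\dots,N+1\}$. The alignment is a function of the coded words on $J_0$, so $I_N(o)\le\E\Lambda_{J_0}^2$.

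The cuts divide $J_0$ into intervals, which we call blocks. In passing from the coded word on $J_0$ to the coded words on the blocks, one only loses $C_i$ and $G_{i+1}$ at each cut $\{i,i+1\}$. These are forced to be zero by the classes $Y_i=0$ and $Y_{i+1}=1$, which are kept. By (P1), the probability of any given outcome on $J_0$ is therefore the product of the probabilities of its restrictions to its blocks, for every position of the root. Consequently,
\[
\Lambda_{J_0}=\sum_{J\text{ block}}\Lambda_J .
\]

Let $\Sigma$ be the array of the classes of all sites of $J_0$ at all leaves. It determines the blocks. By the product formula, the outcomes on distinct blocks are independent given $\Sigma$, and the distribution of the outcome on a block $J$ only involves the restriction $\Sigma_J$. So $\E(\Lambda_J\mid\Sigma)$ is the score of $\Sigma_J$. This score is zero: by (P3) and the pulley principle \cite{fels}, the distribution of $\Sigma_J$ does not depend on the root. The cross terms thus vanish, and lemma~\ref{lemm:block} gives
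\begin{align*}
\E\Lambda_{J_0}^2&=\E\sum_{J\text{ block}}\Lambda_J^2\le\sum_{J\subset J_0}\E(\Lambda_J^2\,\1_{\Omega_J})\\
&\le(N+2)\,\rho^2\sum_{n\ge1}Kn^K(1-4^{-k})^{\lfloor n/2\rfloor}\le KN\rho^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of corollary~\ref{coro:low}]
Integrating along the path from $o$ to $o'$ and using the Cauchy-Schwarz inequality, we get
\[
\|\Prob^N_o-\Prob^N_{o'}\|_{\mathrm{TV}}\le\frac12\int\sqrt{I_N}\le K\sqrt N\int\rho .
\]
In case (i), $\rho\le\ee^\delta\rho(o)$ along the path, so the distance is at most $1/2$ if $c$ is small. An estimate cannot be at distance less than $h/2$ from both $o$ and $o'$. Hence the two probabilities of error add up to at least $1/2$.

In case (ii), the path uses fewer than $2k$ edges. On each of them $\ell$ is constant, and $m$ is affine with slope $\pm1$ on at most two segments. Each edge therefore contributes at most $2(r/\delta)\ee^{-4\ell_0-\delta m_0}$ to $\int\rho$, and $r/\delta\le K$.
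\end{proof}

\appendix

\section{Extension to the Kimura model with CpG influence}

In this model, transversions occur at rate $1$ and transitions at a fixed rate $\kappa>1$. To construct it, we add at each site two kinds of \emph{transition marks}, each at rate $\kappa-1$. The first kind turns $T$ into $C$ and $A$ into $G$, and the second kind does the opposite. Properties (P1) to (P3) still hold. In this appendix, constants may also depend on $\kappa$, and we set
\[
\delta=2\kappa-2,\qquad\lambda=4+\delta,\qquad\psi_i=\chi_i-\chi'_{i+1},
\]
where $\chi_i=\1\{X_i=C\}-\1\{X_i=T\}$ and $\chi'_i=\1\{X_i=G\}-\1\{X_i=A\}$. We also set
\[
\gamma=-\frac{8r\,\pi(C_iG_{i+1})}{\lambda(\lambda+4)}.
\]

\begin{theo}
With these values of $\delta$, $\psi_i$ and $\gamma$, theorem~\ref{theo:main}, corollary~\ref{coro:low} and the first assertion of theorem~\ref{theo:est} hold in the stationary Kimura model with CpG influence.
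\end{theo}

For instance, $\kappa=3$ and $r=10$ is the example displayed in \cite[appendix~D]{falc}. For two sequences at time $t$ from their ancestor, order $\ee^{16t}$ sites suffice for the total time, and the root requires order $\ee^{24t}$ sites.

\begin{proof}
Lemma~\ref{lemm:one} holds with the same proof. So does lemma~\ref{lemm:smooth}, once we add to the definition of an erased site that its neighbourhood receives no transition mark during the unit interval considered.

\emph{Estimators.} One has
\begin{gather*}
L\chi_i=-\lambda\chi_i-2rC_iG_{i+1},\qquad L\chi'_{i+1}=-\lambda\chi'_{i+1}-2rC_iG_{i+1},\\
L(\sigma_i\chi'_{i+1})=-(\lambda+4)\sigma_i\chi'_{i+1}-2rC_iG_{i+1}.
\end{gather*}
Hence $L\psi_i=-\lambda\psi_i$ and $\pi(\sigma_i\psi_i)=\pi(\chi_i)-\pi(\sigma_i\chi'_{i+1})=\gamma$. Lemma~\ref{lemm:one} with $n=2$ gives $\pi(C_iG_{i+1})\ge c$, so \eqref{eq:gd} holds. Lemma~\ref{lemm:mom}, inequality \eqref{eq:CR} and the first assertion of theorem~\ref{theo:est} follow as before.

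\emph{Slowest modes.} Let $H$ now be the space of the centred functions of the classes $Y_1,\dots,Y_n$. By (P3), the identities \eqref{eq:null} hold, and $P_b$ maps $H$ to itself with $\|P_bh\|_\infty\le2n\,\ee^{-4b}\|h\|_\infty$. The product of two elements of $H$ is a constant plus an element of $H$. So the two stability properties in the proof of lemma~\ref{lemm:side} remain true, provided that proposition~\ref{prop:dec} holds. We now check this proposition.

Run two coded words with the same marks. Let $D$ count the sites where they differ, and $D_0$ those where their classes differ. The drift of $D_0$ is $-4D_0$. A disagreement within a class is removed by any letter or transition mark at its site, that is, at rate $\lambda$. These marks create no disagreement.

Consider a bond on which the classes agree. Its CpG marks can only change $D$ if exactly one word shows $CG$ there. If the other word shows $TG$ or $CA$, one kind of mark increases $D$ by one and the other decreases it by one. If it shows $TA$, both kinds decrease $D$. The remaining bonds number at most $2D_0$, and each contributes at most $2r$ to the drift. So the drift of $D$ is at most $-\lambda D+KD_0$. Since $\lambda>4$, we get $\E D(a)\le Kn\,\ee^{-4a}$ in general, and $\E D(a)\le n\,\ee^{-\lambda a}$ if the initial classes agree.

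Let $\bar x$ be the word obtained from $x$ by replacing each $C$ by $T$ and each $G$ by $A$. The function $g(x)=P_af(\bar x)$ only depends on the classes, and the two coupling bounds give
\[
\|g-\pi(g)\|_\infty\le Kn\,\ee^{-4a}\|f\|_\infty,\qquad\|P_af-g\|_\infty\le2n\,\ee^{-\lambda a}\|f\|_\infty .
\]
This is proposition~\ref{prop:dec}, with $h=g-\pi(g)$ and $e=P_af-g-\pi(P_af-g)$. The rest of sections~\ref{sect:score} and~\ref{sect:proof} is unchanged.
\end{proof}

\end{document}
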